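\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathcal N}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}\ }

\title{Sharp limits of detection and adaptive confidence balls in regression with sub-Gaussian negatively super-additive dependent noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study equispaced regression with sub-Gaussian negatively super-additive dependent (NSD) noise of unknown law, whose covariances beyond lag $u$ sum to $O(u^{-\beta})$. We find the minimax $L^2$ detection rate, including its logarithmic factor, over every Besov ball $B^s_{p,q}(M)$ with $1\le p,q\le\infty$ and $s>1/p$. It increases from the classical detection rate to the classical estimation rate as the covariance condition is relaxed. Without a covariance condition, we characterize the exact detection constant on periodic Sobolev balls with $s>1/2$ by a Fourier extremal problem. For $p\ge2$, a confidence ball that is honest at smoothness $r>1/p$ can adapt to smoothness $s>r$ if and only if $s\le2r$ and $1/(2r)-1/(2s)\le\beta/(1+\beta)$.
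\end{abstract}

\section{Introduction}

Consider the observations
\[
Y_i=g(x_i)+\varepsilon_i,\qquad i=1,\dots,n, \tag{1.1}
\]
where $x_i=i/n$, $n$ is a power of two, $g$ is an unknown continuous function on $[0,1]$, and the errors are centred with an unknown joint law.

In Gaussian white noise, wavelet shrinkage estimates a function of smoothness $s$ with squared error of order $n^{-2s/(2s+1)}$ (Donoho and Johnstone, 1998). Much weaker signals can be detected. On Sobolev balls a squared norm of order $n^{-4s/(4s+1)}$ suffices (Ermakov, 1990; Ingster, 1993), and Lepski and Spokoiny (1999) found the rate for spatially inhomogeneous Besov balls. This gap allows an adaptive estimator to report its own accuracy: a confidence ball that is honest at smoothness $r$ can have optimal radius for all $s\in[r,2r]$ (Cai and Low, 2006; Robins and van der Vaart, 2006; Bull and Nickl, 2013). We ask how much of this theory survives under the following kind of dependence.

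\head{Definition 1.1.} A function $\phi:\R^n\to\R$ is super-additive if $\phi(x\vee y)+\phi(x\wedge y)\ge\phi(x)+\phi(y)$ for all $x,y$, with maxima and minima taken coordinatewise.

\head{Definition 1.2.} Let $\varepsilon^*$ have independent coordinates and the same marginals as $\varepsilon$. The vector $\varepsilon$ is NSD if
\[
E\phi(\varepsilon)\le E\phi(\varepsilon^*) \tag{1.2}
\]
for every super-additive $\phi$ for which both expectations exist.

\medskip
This notion is due to Hu (2000). It includes negative association (NA), which requires nondecreasing functions of disjoint sets of coordinates to be nonpositively correlated. Yu, Liu, Liu and Liu (2019) studied wavelet thresholding in (1.1) with NSD noise. They assumed that the covariance tail
\[
v(u)=\max_i\sum_{j:|i-j|\ge u}|\Cov(\varepsilon_i,\varepsilon_j)| \tag{1.3}
\]
tends to zero, and stated the same estimation rates as for independent noise. They did not treat tests or confidence sets, and our proofs do not use their results.

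The closest work on detection that we know is by Marteau and Sapatinas (2017). For ellipsoids in a sequence model, they showed that detection is as hard as estimation when the noise has bounded fourth moments and arbitrary dependence. That uncertainty about the noise can mask a signal is also the idea behind the SNR walls of Tandra and Sahai (2008). These results do not say what happens when the dependence is negative, or how the answer varies with (1.3).

Our aim is to settle these questions for sub-Gaussian NSD noise with $v(u)=O(u^{-\beta})$. We determine the detection rate on all Besov balls with $s>1/p$, and the range of adaptation of confidence balls for $p\ge2$. For periodic Sobolev balls with $s>1/2$ and no covariance condition, we also characterize the exact detection constant. Two facts drive the rate results. Independent Gaussian noise is exactly a mixture of laws of the form ``smooth signal plus NA noise''. Conversely, sums of products of well separated NSD averages are no larger than under independence, apart from a term governed by $v$.

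Section 2 gives the setting and the theorems, and Section 3 evaluates them in examples. Section 4 contains the lemmas, and Section 5 proves the theorems.

\section{Main results}

\subsection{Background}

Let $1\le p,q\le\infty$ and $s>1/p$. Let $\omega_d(g,t)_p$ be the $L^p[0,1]$ modulus of smoothness of an integer order $d>s$. The Besov ball $B^s_{p,q}(M)$ consists of the continuous $g$ with
\[
\|g\|_p+\big\|\big(2^{js}\omega_d(g,2^{-j})_p\big)_{j\ge0}\big\|_{\ell_q}\le M .
\]
Another choice of $d$, or the usual definition by wavelet coefficients, gives an equivalent norm. The periodic Sobolev ball $W^s(M)$ is defined by $\sum_{k\in\mathbb Z}|2\pi k|^{2s}|g_k|^2\le M^2$, where $g_k$ are the Fourier coefficients.

Let $\N_0$ be the set of NSD laws on $\R^n$ with
\[
Ee^{t\varepsilon_i}\le e^{t^2/2}\qquad(t\in\R,\ 1\le i\le n). \tag{2.1}
\]
After rescaling, (2.1) covers centred bounded errors and Gaussian errors. Fix $A>0$. For $\beta>0$, let $\N_\beta$ consist of the laws in $\N_0$ with $v(u)\le Au^{-\beta}$ for all $u\ge1$. Thus $\beta=0$ means that no covariance condition is imposed.

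Write $P_{g,Q}$ for the law of the data when the noise has law $Q$. The minimax testing error on a class $\mathcal F$ is
\[
\gamma_n(\rho;\mathcal F,\beta)=\inf_{T}\Big\{\sup_{Q\in\N_\beta}P_{0,Q}(T=1)+
\sup_{\substack{g\in\mathcal F,\ \|g\|_2\ge\rho\\ Q\in\N_\beta}}P_{g,Q}(T=0)\Big\},
\]
where $T$ ranges over all tests. A ball with centre $\hat g$ and radius $\hat R$ is \emph{$\alpha$-honest} on $\mathcal F\times\N_\beta$ if, for all large $n$, $P_{g,Q}(\|g-\hat g\|_2\le\hat R)\ge1-\alpha$ for every $(g,Q)$ in this set.

Below, $|\cdot|$ and $\ip{\cdot}{\cdot}$ are the Euclidean norm and inner product, and $x_\pm=\max(\pm x,0)$. Positive constants $c,C$ may depend on the fixed parameters, but not on $n$, $g$ or $Q$.

\subsection{Main theorems}

Put $\bar p=\min(p,2)$. Let $L_n=\log n$ if $\beta>0$, and $L_n=1$ if $\beta=0$. Define
\[
\rho_n^2(s)=\max\Big\{n^{-1+\frac1{4s+2-2/\bar p}},\ 
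\big(L_n^{2/\bar p-1}\,n^{-2s}\big)^{\frac{1+\beta}{2s+1+2\beta/\bar p}}\Big\}. \tag{2.2}
\]

\head{Theorem 2.1.} \emph{Let $1\le p,q\le\infty$, $s>1/p$, $M>0$ and $\beta\ge0$. For every $\alpha\in(0,1)$ there are $c,C>0$ such that}
\[
\limsup_n\gamma_n\big(C\rho_n(s);B^s_{p,q}(M),\beta\big)\le\alpha,\qquad
\liminf_n\gamma_n\big(c\rho_n(s);B^s_{p,q}(M),\beta\big)\ge1-\alpha .
\]
\emph{The lower bound remains true if the noise is i.i.d.\ $N(0,1)$ under the null and NA under the alternative. If $s>1/2$, all marginals may in addition be required to be $N(0,1)$.}

\head{Remark 2.1.} The first term in (2.2) is the white noise rate of Ingster and of Lepski and Spokoiny. The second determines the rate when $\beta(4s-2/\bar p)\le1$. At $\beta=0$ it is the estimation rate $n^{-2s/(2s+1)}$.

\medskip
For a finite symmetric measure $S$ on $\R$, let $c_S(x)=\int\cos(\omega x)\,S(d\omega)$, and put
\[
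\Lambda_s=\sup\Big\{c_S(0):\ \int_\R (c_S)_+\,dx\le1,\quad \int_\R|\omega|^{2s}S(d\omega)\le1\Big\}. \tag{2.3}
\]

\head{Theorem 2.2.} \emph{Let $s>1/2$ and $M>0$. Then $0<\Lambda_s<\infty$. If $t>0$ is fixed and $\rho^2=tM^{2/(2s+1)}n^{-2s/(2s+1)}$, then}
\[
\lim_n\gamma_n(\rho;W^s(M),0)=\begin{cases}1,&t<\Lambda_s,\\0,&t>\Lambda_s.\end{cases}
\]
\emph{The same holds if the noise is restricted to jointly Gaussian NSD laws with unit variances.}

\head{Theorem 2.3.} \emph{Let $2\le p\le\infty$, $1\le q\le\infty$, $1/p<r<\bar s<\infty$, $M>0$, $\beta\ge0$ and $0<\alpha<1/4$.}

\emph{(a) There is an $\alpha$-honest ball on $B^r_{p,q}(M)\times\N_\beta$ with the following property. For every $s\in[r,\bar s]$ and $M'>0$ there is $C$ such that, for large $n$,}
\[
P_{g,Q}\big\{\hat R\le C\big(n^{-s/(2s+1)}+\rho_n(r)\big)\big\}\ge1-\alpha
\]
\emph{for all $g\in B^r_{p,q}(M)\cap B^s_{p,q}(M')$ and $Q\in\N_\beta$.}

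\emph{(b) Every $\alpha$-honest ball on $B^r_{p,q}(M)\times\N_\beta$ satisfies $\liminf_nP\{\hat R\ge c\rho_n(r)\}\ge1-3\alpha$ when $g=0$ and the noise is i.i.d.\ $N(0,1)$.}

\emph{Consequently, for $s>r$, an honest ball can attain the radius $Cn^{-s/(2s+1)}$ in the sense of (a) if and only if}
\[
s\le2r\quad\text{and}\quad\frac1{2r}-\frac1{2s}\le\frac\beta{1+\beta}. \tag{2.4}
\]

\head{Remark 2.2.} Thus NSD and (2.1) alone permit no adaptation of honest balls at all. The tests in Theorems 2.1 and 2.2 use the parameters of the function class and of the noise class. The ball in Theorem 2.3 does not use $s$ or $M'$. We do not treat confidence balls for $p<2$, and we have no closed form for $\Lambda_s$.

\section{Numerical study}

The values in this section come from the formulas above, not from simulation. The table gives the exponent $e$ in $\rho_n^2(s)=n^{-e+o(1)}$, with $\beta_c=1/(4s-2/\bar p)$.
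\[
\begin{array}{c|cccc}
&\beta_c&\beta=0&\beta=0.1&\beta\ge\beta_c\\\hline
s=1,\ p\ge2&1/3&0.667&0.710&0.800\\
s=2,\ p\ge2&1/7&0.800&0.863&0.889\\
s=2,\ p=1&1/6&0.800&0.846&0.875
\end{array}
\]
A ball that is honest at $r=1$ can adapt up to $s=11/9$ if $\beta=0.1$, and up to $s=2$ if $\beta\ge1/3$.

We also have $0.61<\Lambda_1<0.63$. By scaling, $\Lambda_1$ is the supremum of $\{(\int (c_S)_+)^2\int\omega^2dS\}^{-1/3}$ over symmetric probability measures for which both integrals are finite. If $\int\omega^2dS=1$, then $x\mapsto e^{i\omega x}$ is a unit speed curve on the sphere of $L^2(S)$. Hence $c_S(x)\ge\cos x$ for $|x|\le\pi/2$, and $\Lambda_1\le4^{-1/3}$. For the lower bound take the density $\frac\pi4\sin(\pi|\omega|)$ on $[-1,1]$, which gives Logan's function $c_S(x)=\cos^2(x/2)/(1-x^2/\pi^2)$. Here $\int(c_S)_+<3.83$ and $\int\omega^2dS=\frac12-2/\pi^2<0.298$.

\section{Some lemmas}

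\head{Lemma 4.1} (known facts).

(a) A $C^2$ function with nonnegative mixed second derivatives is super-additive, and so is a convex function of a linear form with nonnegative coefficients. Nonnegative nondecreasing super-additive functions are closed under sums, products and the maps $\phi\mapsto(\phi-t)_+$.

(b) NA implies NSD (Christofides and Vaggelatou, 2004).

(c) NA is preserved by independent unions and by coordinatewise nondecreasing maps. Gaussian vectors with nonpositive correlations are NA. Independent variables with log-concave densities are NA conditionally on their sum (Joag-Dev and Proschan, 1983).

(d) Let $e^{-U_1},e^{-U_2}$ be smooth densities on $\R$ with $U_1''\le a$ and $U_2''\ge b>0$. The increasing map that transports the first to the second is $\sqrt{a/b}$-Lipschitz (Caffarelli, 2000; see Chewi and Pooladian, 2023, for this form).

\head{Lemma 4.2.} \emph{Let $Q\in\N_\beta$. For $a\in\R^n$, an orthogonal projection $\Pi$ of rank $k$, and $u\ge1$,}
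\[
Ee^{\ip a\varepsilon}\le e^{|a|^2},\qquad Ee^{|\Pi\varepsilon|^2/8}\le2^{k/2},\qquad
\sum_{|i-j|\ge u}|\Cov(\varepsilon_i,\varepsilon_j)|\le Cnu^{-\beta}.
\]

\head{Proof.} For the first bound write $a=a_+-a_-$, and apply the Cauchy--Schwarz inequality, (1.2) and (2.1). If $G$ is an independent standard Gaussian vector, it follows that
$Ee^{|\Pi\varepsilon|^2/8}=Ee^{\ip{\Pi G}\varepsilon/2}\le Ee^{|\Pi G|^2/4}=2^{k/2}$.
The last bound is immediate for $\beta>0$. For $\beta=0$, all covariances of distinct errors are nonpositive by (1.2), so $0\le\operatorname{Var}\sum_i\varepsilon_i\le n-\sum_{i\ne j}|\Cov(\varepsilon_i,\varepsilon_j)|$. $\square$

\medskip
Call $(X_t)$ a \emph{positive system} if $X_t=\ip{a_t}\varepsilon$, where the nonzero vectors $a_t$ have nonnegative entries, disjoint supports and norm at most one. The variables $X_t^*=\ip{a_t}{\varepsilon^*}$ are independent. Put $\Delta=\sum_{t<t'}|\Cov(X_t,X_{t'})|$. If all weights are at most $Cm^{-1/2}$ and distinct supports are at distance at least $u$, Lemma 4.2 gives
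\[
\Delta\le C(n/m)u^{-\beta}. \tag{4.1}
\]
The next inequality is unaffected by dependence within each support. The device of adding a multiple of $\sum x_tx_{t'}$ is in the spirit of Newman (1980).

\head{Lemma 4.3.} \emph{Let $Q\in\N_0$ and $1\le\nu\le4$. Let $(X_{k,a})_{k,\,1\le a\le\nu}$ be a positive system, and let $|c_k|\le\bar c$. Then}
\[
E\Big|\sum_kc_k\prod_{a=1}^\nu X_{k,a}\Big|\le C\Big(1+\sum_kc_k^2\Big)^{1/2}+C\bar c\,\big\{1+\Delta(\log n)^{(\nu-2)_+}\big\}.
\]

\head{Proof.} The case $\nu=1$ follows from Lemma 4.2. For $\nu\ge2$ put
\[
F(x)=\sum_kc_k\prod_ax_{k,a},\qquad \phi(x)=\Big(1+F(x)^2+\sum_{k,a}c_k^2x_{k,a}^{2\nu}\Big)^{1/2}.
\]
Since $F$ is affine in each coordinate, $\phi$ is convex in each coordinate. Let $z_k=\max_a|x_{k,a}|$, so that $\phi\ge|c_k|z_k^\nu$. For $t=(k,a)$, both $|\partial_tF|$ and $|\partial_t\phi|$ are at most $C|c_k|z_k^{\nu-1}$. For $t'=(k',a')\ne t$,
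\[
\partial_t\partial_{t'}\phi=\big(\partial_tF\,\partial_{t'}F-\partial_t\phi\,\partial_{t'}\phi+F\,\partial_t\partial_{t'}F\big)/\phi .
\]
Using $\phi\ge|F|$ and $\phi\ge|c_kc_{k'}|^{1/2}(z_kz_{k'})^{\nu/2}$, we get $|\partial_t\partial_{t'}\phi|\le C\bar c\|x\|_\infty^{\nu-2}$.

Let $T\le n$ be the number of variables, and put $\Psi(x)=\sum_t\cosh\{x_t+(2T)^{-1}\sum_{t'}x_{t'}\}$. Every second derivative of $\Psi/n$ is at least $e^{\|x\|_\infty/2}/(8n^3)$, and $E\Psi(X^*)\le Cn$. Also $z^{\nu-2}\le C(\log n)^{\nu-2}+Ce^{z/2}/n^3$ for $z\ge0$. Hence, for large $C$, all second derivatives of
\[
\phi(x)+C\bar c\Big\{(\log n)^{\nu-2}\sum_{t<t'}x_tx_{t'}+\Psi(x)/n\Big\}
\]
are nonnegative, including the diagonal ones. Evaluated at $X$, this is a super-additive function of $\varepsilon$. The sum over $t<t'$ has mean $-\Delta$ at $X$ and mean zero at $X^*$. So (1.2) gives
\[
E|F(X)|\le E\phi(X)\le E\phi(X^*)+C\bar c\{1+\Delta(\log n)^{\nu-2}\}.
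\]
Finally, $E\phi(X^*)^2\le1+C\sum_kc_k^2$ by independence. $\square$

\head{Lemma 4.4.} \emph{Let $(X_t)_{t\le T}$ be a positive system. Let $H$ be a symmetric matrix with entries in $[0,C]$, at most $C$ nonzero entries in each row, and constant diagonal $a$. Then, uniformly over $\N_0$,}
\[
E\big(T^{-1}\ip X{HX}-a\big)_+\to0\qquad(T\to\infty).
\]

\head{Proof.} Fix $L\ge1$ and put $Z_t=\max(X_t,-L)$. By Lemma 4.2, $\|Z_t-X_t\|_{L^2}\le C/L^2$, so $E|\ip X{HX}-\ip Z{HZ}|\le CT/L^2$. The same holds for the starred variables. The variable
$W=\sum_{t,t'}H_{tt'}(X_t+L)_+(X_{t'}+L)_+$
is a nondecreasing super-additive function of $\varepsilon$. Lemma 4.1(a) and (1.2) yield
\[
E(W-EW^*)_+\le E(W^*-EW^*)_+\le C_L\sqrt T,
\]
because each summand of $W^*$ is independent of all but boundedly many others. If $h_t$ are the row sums of $H$, then
\[
\ip Z{HZ}=W-EW^*+E\ip{Z^*}{HZ^*}+2L\sum_th_t(EZ_t^*-Z_t).
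\]
Here $E\ip{Z^*}{HZ^*}\le aT+CT/L^2$, $EZ_t^*\le C/L^2$, $Z_t\ge X_t$, and $E|\sum h_tX_t|\le C\sqrt T$. The expectation in the lemma is therefore at most $C/L+C_LT^{-1/2}$. Let $T\to\infty$ and then $L\to\infty$. $\square$

\medskip
We use discrete piecewise polynomial wavelets. Fix a power of two $d>s$. A \emph{block} of level $j$ is an interval $((k-1)2^{-j},k2^{-j}]$, or the set of design points in it. Let $J=\log_2(n/d)$. For $0\le j\le J$, let $V_j\subset\R^n$ consist of the vectors that are polynomials of degree less than $d$ on each block of level $j$. Let $\Pi_j$ be the orthogonal projection on $V_j$. Thus $V_J=\R^n$.

The space $V_{j+1}\ominus V_j$ has an orthonormal basis $(\psi_{jk})$ of $N_j=d2^j$ vectors, with $d$ of them supported on each block of level $j$. Put
\[
f=(g(x_i))_{i\le n},\qquad\theta_{jk}=\ip{\psi_{jk}}f,\qquad s'=s+\tfrac12-\tfrac1{\bar p},\qquad R(K)=\sqrt n\,K^{-s'}.
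\]
We shall repeatedly use the equivalence of norms on polynomials of degree less than $d$. The root mean square on at least $d$ consecutive design points controls the supremum on any interval of comparable length that contains them. In particular, $\|\psi_{jk}\|_\infty\le C(2^j/n)^{1/2}$.

\head{Lemma 4.5.} \emph{Let $g\in B^s_{p,q}(M)$ with $s>1/p$. Then $\|\theta_j\|_{\ell_{\bar p}}\le CR(2^j)$. If $h$ is a polynomial of degree less than $d$ on each block of level $J$, then}
\[
\|g-h\|_2^2\le Cn^{-1}\sum_i\{g(x_i)-h(x_i)\}^2+Cn^{-2s'}. \tag{4.2}
\]

\head{Proof.} Whitney's theorem (DeVore and Lorentz, 1993) gives piecewise polynomials $h_i$ of level $i$ with $\|g-h_i\|_p\le C2^{-is}$. The suprema of $|h_{i+1}-h_i|$ on the blocks of level $i+1$ have $\ell_p$ norm at most $C2^{-i(s-1/p)}$. Let $e_I$ be the error of best uniform polynomial approximation to $g$ on a block $I$ of level $j$. Summing over $i\ge j$, and using H\"older's inequality if $p>2$, gives
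$\|(e_I)\|_{\ell_{\bar p}}\le C2^{-j(s-1/\bar p)}$.
Each coefficient belonging to $I$ is at most $(n2^{-j})^{1/2}e_I$, which proves the first claim. At level $J$, the best approximant differs from $g$ by at most $Cn^{-s'}$, both in $L^2$ and in root mean square on the design. Apply the equivalence of norms to its difference with $h$. $\square$

\medskip
Take a level $j$ with $K=2^j$ blocks of length $m=n/K\ge8d$, and divide each block into eight equal cells. For $a=1,2$ and a point $i$ in cell $b$, fit a polynomial of degree less than $d$ to $y$ by least squares on cell $b+2a$ (mod $8$) of the same block. Let $(B_ay)_i$ be its value at $i$. Define
\[
U=|Y|^2-\ip{Y-B_1Y}{Y-B_2Y}. \tag{4.3}
\]
This has the double cross-fitting form of Newey and Robins (2018), with separated cells in place of independent subsamples.

\head{Lemma 4.6.} \emph{For $Q\in\N_\beta$, we have $U=|f|^2+2\ip f\varepsilon+\zeta$, where}
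\[
E|\zeta|\le C\big(|f-\Pi_jf|^2+\sqrt K+Km^{-\beta}\big).
\]

\head{Proof.} The operators $B_a$ have bounded norm and fix $V_j$. So $f_a=f-B_af$ satisfies $|f_a|\le C|f-\Pi_jf|$. Expanding (4.3),
\[
\zeta=-\ip{f_1}{f_2}-\ip{f_1}{(I-B_2)\varepsilon}-\ip{f_2}{(I-B_1)\varepsilon}
+\big\{\ip\varepsilon{B_1\varepsilon}+\ip\varepsilon{B_2\varepsilon}-\ip{B_1\varepsilon}{B_2\varepsilon}\big\}.
\]
By Lemma 4.2, the first three terms have expected modulus at most $C(1+|f-\Pi_jf|^2)$.

Expand the fits in polynomials that are orthonormal on their cells, and split the weights into positive and negative parts. The term in braces becomes a combination, with bounded coefficients, of boundedly many sums $\sum_{k\le K}X_{k,1}X_{k,2}$. In each sum, $X_{k,1}$ and $X_{k,2}$ have nonnegative weights at most $Cm^{-1/2}$ on two different cells of block $k$. All cells in one sum have the same parity, so they are at distance at least $m/8$. Apply Lemma 4.3 and (4.1). $\square$

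\medskip
The next lemma supplies the noise for the lower bound. Let $\varphi$ be the standard normal density.

\head{Lemma 4.7.} \emph{Let $m$ be large, and let $u\in\R^m$ be a unit vector with $0\le u_i\le Cm^{-1/2}$. Let $\ell=e^{-V}$, where $V$ is convex and $V'$ is $\eta$-Lipschitz with $\eta\le1$. Denote by $a$ and $1-\delta$ the mean and variance of the density proportional to $\ell\varphi$. Let $Z$ have density proportional to $e^{-|x|^2/2}\ell(\ip ux)$.}

\emph{Then $\xi=Z-au$ is NA, satisfies (2.1), and has $\sum_{j\ne i}|\Cov(\xi_i,\xi_j)|\le C\delta$ for all $i$. There is also an NA vector $\xi'$ with $N(0,1)$ marginals and such a covariance bound, whose Kullback--Leibler divergence from $\xi$ is at most $C\eta^2/m$.}

\head{Proof.} Suppose first that $\ell$ is integrable. Let $G$ be standard Gaussian, and let $W$ be independent with density proportional to $\ell(-w)$. Then $Z$ has the law of $G$ given $\sum u_iG_i+W=0$, which is NA by Lemma 4.1(c). In general, multiply $\ell(t)$ by $e^{-\epsilon t^2}$ and let $\epsilon\downarrow0$. The vector $Z$ has mean $au$ and covariance $I-\delta uu^\top$, which gives the covariance bound.

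Write the density of $\xi$ as $e^{-\Phi}$. Then $I\preceq\nabla^2\Phi\preceq I+\eta uu^\top$. The marginal densities $e^{-\Phi_i}$ are Gaussian convolutions, and they satisfy $1\le\Phi_i''\le1+\eta u_i^2$. The lower bound is Pr\'ekopa's theorem, and the upper bound holds because integrals of log-convex functions are log-convex. By Lemma 4.1(d), the increasing map $T_i$ that sends $\xi_i$ to $N(0,1)$ has $1\le T_i'\le1+\eta u_i^2$. Thus $\xi_i$ is a centred $1$-Lipschitz function of a standard normal variable, and (2.1) holds.

Put $\xi'_i=T_i(\xi_i)$. This vector is NA. In Hoeffding's covariance formula the integrand is nonpositive, so the maps $T_i$ enlarge each covariance by a factor of at most $4$. Let $\tau_i(x)=T_i(x)-x$. A change of variables shows that the divergence equals
\[
E\Big\{\Phi(\xi')-\Phi(\xi)-\sum_i\log T_i'(\xi_i)\Big\}
\le\sum_iE\big\{\tau_i'-\log(1+\tau_i')+\tau_i^2\big\}(\xi_i).
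\]
Here we used $\nabla^2\Phi\preceq2I$ and $E\{\tau_i(\xi_i)\partial_i\Phi(\xi)\}=E\tau_i'(\xi_i)$. Since $E\tau_i(\xi_i)=0$ and $0\le\tau_i'\le\eta u_i^2$, the right side is at most $\frac32\eta^2\sum_iu_i^4$. $\square$

\head{Lemma 4.8.} \emph{We have $0<\Lambda_s<\infty$. Put $\mu=\Lambda_s/(2s+1)$ and $\lambda=2s\mu$. For every $\epsilon>0$ there is an even, continuous, compactly supported $k$ with $0\le k\le\lambda$ and}
\[
\hat k(\omega):=\int k(x)\cos(\omega x)\,dx\ge1-\epsilon-\mu|\omega|^{2s}\qquad(\omega\in\R).
\]

\head{Proof.} A small multiple of a Gaussian measure shows that $\Lambda_s>0$. Suppose that $\int(c_S)_+\le1$. Integrating $c_S$ against wide triangular functions, whose transforms are nonnegative, gives $\int(c_S)_-\le1$. So $S$ has a density bounded by $1/\pi$, and $\Lambda_s\le2/\pi+1$.

Rescaling the mass and the frequency in (2.3), and using the weighted arithmetic--geometric mean inequality, gives
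\[
c_S(0)\le\Lambda_s\Big(\int(c_S)_+\Big)^{\frac{2s}{2s+1}}\Big(\int|\omega|^{2s}dS\Big)^{\frac1{2s+1}}
\le\lambda\int(c_S)_++\mu\int|\omega|^{2s}dS
\]
whenever the integrals are finite. Moreover, $\lambda\int(c_S)_+$ is the supremum of $\int kc_S=\int\hat k\,dS$ over even, continuous, compactly supported $k$ with $0\le k\le\lambda$.

Put $\hat k(\infty)=0$. It follows that for each probability measure $S$ on $[0,\infty]$ there are such a $k$ and a finite $B$ with
\[
\int\{\hat k(\omega)+\mu\min(\omega^{2s},B)\}\,S(d\omega)>1-\epsilon .
\]
If $S$ charges $\infty$, take $k=0$. The integrands are continuous, so by weak compactness finitely many $k$ and a single $B$ serve for all $S$. By the minimax theorem, one convex combination of these $k$ serves for all $S$. Now take $S$ to be a point mass. $\square$

\section{Proof of the theorems}

\head{Proof of Theorem 2.1.} Put $D(K)=K(K/n)^\beta$, and define $K_0,K_1$ by
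\[
R(K_0)^{\bar p}=\sqrt{K_0},\qquad R(K_1)^{\bar p}L_n^{1-\bar p/2}=D(K_1).
\]
Solving these equations gives $b_n:=n\rho_n^2(s)=\max\{\sqrt{K_0},D(K_1)\}$. We distinguish two cases.

\emph{Case I: $\beta(4s-2/\bar p)\le1$.} Here $D(K_0)\ge\sqrt{K_0}$. Since $R$ decreases and $D(K)/\sqrt K$ increases, $D(K_1)\ge\max(\sqrt{K_0},\sqrt{K_1})$. Choose $K=2^j\asymp K_1$.

\emph{Case II: $\beta(4s-2/\bar p)>1$.} Here $D(K_0)\le n^{-c}\sqrt{K_0}$, and $b_n=\sqrt{K_0}$ for large $n$. Choose $K=2^j\asymp K_0$.

In both cases $K$ and $m=n/K$ exceed a positive power of $n$, and
\[
\sqrt K+D(K)+R(K)^{\bar p}+n^{1-2s'}\le Cb_n . \tag{5.1}
\]

\medskip\noindent\emph{Upper bound.} We combine at most four tests, each of level $\alpha'=\alpha/5$, and reject if any of them does. Steps 1 and 2 show that every $g$ in the ball is either detected with probability at least $1-\alpha'$ under all $Q\in\N_\beta$, or satisfies
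\[
|f-\Pi_jf|^2=\sum_{i\ge j}|\theta_i|^2\le Cb_n . \tag{5.2}
\]
For $p\ge2$, (5.2) always holds by Lemma 4.5. So let $p<2$ in these two steps.

\emph{Step 1: large coefficients.} We use a subset scan, as in Baraud (2002). Reject if, for some level $i$ and some nonempty set $I$,
\[
\sum_{k\in I}\ip{\psi_{ik}}Y^2>C_1|I|\log(eN_i/|I|).
\]
By Lemma 4.2, the probability of this event with $\varepsilon$ in place of $Y$ is at most
\[
\sum_i\sum_{k=1}^{N_i}(eN_i/k)^{k(2-C_1/8)}\le\sum_iN_i(eN_i)^{2-C_1/8}\le\alpha'
\]
for large $C_1$. By the triangle inequality, we may therefore assume that $\sum_{k\in I}\theta_{ik}^2\le4C_1|I|\log(eN_i/|I|)$ for all $i$ and $I$. With Lemma 4.5 this gives, for all $i$ and $j'$,
\[
\|\theta_i\|_\infty^2\le C\log n,\qquad\sum_{i\ge j'}|\theta_i|^2\le CR(2^{j'})^p(\log n)^{1-p/2}. \tag{5.3}
\]
This proves (5.2) in Case I when $\beta>0$.

For $\beta=0$, let $0<\kappa\le N_i$ and separate the $\lfloor\kappa\rfloor$ largest coefficients from the others. The remaining squares are each at most $4C_1\log(eN_i/\kappa)$, so
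\[
|\theta_i|^2\le C\kappa\log(eN_i/\kappa)+CR(2^i)^p\{\log(eN_i/\kappa)\}^{1-p/2}.
\]
For $i=j+l$ and $\kappa=K2^{-l}$, this is at most $CK(1+l)(2^{-l}+2^{-lps'})$. Summation gives (5.2), since now $b_n\asymp K$.

\emph{Step 2: a fourth order test in Case II.} Let $j'\ge j$ be the first level with $R(2^{j'})^p\log^2n\le\sqrt K$. Then $2^{j'-j}\le(\log n)^C$. Divide each block of level $j'$ into eight cells. For $a=1,\dots,4$, let $F_a$ fit a polynomial of degree less than $d$ on cell $2a$ and extend it to the block. This operator has bounded norm and fixes $V_{j'}$. For $j\le i<j'$ put
\[
W_{k,a}=\ip{\psi_{ik}}{F_aY},\qquad \mu_{k,a}=EW_{k,a},\qquad T_i=\sum_k\prod_{a=1}^4W_{k,a}.
\]
First reject if some $|W_{k,a}|$, at any of these levels, exceeds $C_2\sqrt{\log n}$. For large $C_2$, Lemma 4.2 shows that this test has level $\alpha'$, and that we may assume $|\mu_{k,a}|\le2C_2\sqrt{\log n}$.

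The vectors $e_a=(\mu_{k,a}-\theta_{ik})_k$ satisfy $|e_a|\le C|f-\Pi_{j'}f|$. Hence (5.3) gives
\[
\|e_a\|_{\ell_4}^4\le C|e_a|^2\log n\le C\sqrt K,\qquad \sum_k\mu_{k,a}^2\le C\sqrt K\log n .
\]
By Young's inequality, $t_i=\sum_k\prod_a\mu_{k,a}$ is at least $\frac12\|\theta_i\|_{\ell_4}^4-C\sqrt K$.

Expand $T_i-t_i$ in the variables $W_{k,a}-\mu_{k,a}$. Split their weights by sign, and split the indices $k$ into $d$ classes with one index for each block. This gives boundedly many sums of the form in Lemma 4.3. The $c_k$ are, up to a constant, products of at most three of the $\mu_{k,a}$. So $\bar c\le C(\log n)^{3/2}$ and $\sum c_k^2\le C2^i$.

The weights are at most $C(2^i/n)^{1/2}$, and distinct supports are at distance at least $n2^{-j'}/8$. By (4.1), $\Delta\le D(K)(\log n)^C\le n^{-c}\sqrt K$. Therefore
\[
E|T_i-t_i|\le C2^{i/2}.
\]
Reject if $T_{j+l}>C_3(1+l)^22^{(j+l)/2}$ for some $0\le l<j'-j$. For large $C_3$, Markov's inequality gives level $\alpha'$. It also allows us to assume that $\|\theta_{j+l}\|_{\ell_4}^4\le C(1+l)^22^{l/2}\sqrt K$ for all these $l$. By H\"older's inequality,
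\[
|\theta_{j+l}|^2\le\big(\|\theta_{j+l}\|_{\ell_p}^p\big)^{\frac2{4-p}}\big(\|\theta_{j+l}\|_{\ell_4}^4\big)^{\frac{2-p}{4-p}}
\le C\sqrt K(1+l)^2\,2^{-l(2ps'-1+p/2)/(4-p)}.
\]
This is summable in $l$, because $s'>1/2$ and $p\ge1$. The levels $i\ge j'$ are covered by (5.3). So (5.2) holds.

\emph{Step 3: the total energy.} Reject if $U>C_4b_n$. By Lemma 4.6 and (5.1), this has level $\alpha'$ for large $C_4$. If (5.2) holds, then $E\big|U-|f|^2\big|\le C(|f|+b_n)$. The test thus rejects with probability at least $1-\alpha'$ once $|f|^2/b_n$ is large enough. By (4.2) with $h=0$ and (5.1), this is so when $\|g\|_2\ge C\rho_n(s)$.

\medskip\noindent\emph{Lower bound.} Fix a smooth nonzero function $\psi\ge0$ supported in $(0,1)$. Let $w^2=\sum_{i\le m}\psi(i/m)^2\asymp m$ and $u_i=\psi(i/m)/w$. For $\vartheta\in\R^K$ put
\[
g_\vartheta(x)=w^{-1}\sum_{k=1}^K\vartheta_k\psi(Kx-k+1).
\]
On block $k$ its values form the vector $\vartheta_ku$. We have $\omega_d(g_\vartheta,t)_p\le C\min(1,Kt)^d\|g_\vartheta\|_p$, and therefore
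\[
\|g_\vartheta\|_{B^s_{p,q}}\le CK^{s-1/p}m^{-1/2}\|\vartheta\|_{\ell_p},\qquad n\|g_\vartheta\|_2^2\asymp|\vartheta|^2. \tag{5.4}
\]
It suffices to find a prior on pairs $(g_\vartheta,Q)$ that lies in the alternative with probability tending to one, and under which the data are within $\alpha+o(1)$ of $N(0,I_n)$ in total variation.

In Case II we use the classical priors and i.i.d.\ $N(0,1)$ noise. Let the $\vartheta_k$ be independent, equal to $\pm a$ with probability $\pi_*/2$ each, and zero otherwise. The chi-square divergence is $\{1+\pi_*^2(\cosh a^2-1)\}^K-1$. Take $(a,\pi_*)=(c_1K^{-1/4},1)$ if $p\ge2$, and $(1,c_1K^{-1/2})$ if $p<2$. For small $c_1$ the divergence is small, and (5.4) gives the remaining requirements.

In Case I we choose finitely many functions $\ell_z$ as in Lemma 4.7, with parameters $a_z,\delta_z$ and a common $\eta$. Draw independent labels $z_1,\dots,z_K$ with probabilities proportional to $\int\ell_z\varphi$. Put $\vartheta_k=a_{z_k}$. Given the labels, let the noise be independent across blocks, with the law of $\xi$ for $\ell_{z_k}$ on block $k$.

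This noise is NA, and its covariances vanish at lags $m$ and above. It belongs to $\N_\beta$ if $m^\beta\max_z\delta_z$ is small enough. Averaged over the labels, the data in each block have density proportional to
\[
e^{-|x|^2/2}\sum_z\ell_z(\ip ux). \tag{5.5}
\]
So the data are exactly $N(0,I_n)$ whenever $\sum_z\ell_z=1$.

\emph{Dense signals: $p\ge2$ or $\beta=0$.} Take $\ell_\pm(t)=\{1\pm\tanh(at)\}/2$, with $a^2=c_1m^{-\beta}$. These sum to one, and $\eta=a^2$. Both densities have second moment one, and their means are $\pm a\int\varphi(t)\cosh^{-2}(at)\,dt$. Hence $\delta_\pm=a_\pm^2\asymp a^2$. Here $K^{2s}\asymp m^{1+\beta}$. By (5.4), the Besov norm is at most $C\sqrt{c_1}$ and $n\|g_\vartheta\|_2^2\asymp c_1D(K)$. Choose $c_1$ small.

\emph{Sparse signals: $p<2$ and $\beta>0$.} Put $a=c_0\sqrt{\log n}$ with $c_0\le1$, and $\pi_*=c_1m^{-\beta}/a^2$. Take
\[
\ell_\pm(t)=\tfrac12\pi_*e^{\pm at-a^2/2},\qquad \ell_0(t)=1-\ell_+(t)-\ell_-(t)\quad\text{for }|t|\le5\sqrt{\log n},
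\]
and continue $\log\ell_0$ by its tangents outside this interval. On the interval, $\ell_++\ell_-\le\pi_*n^{5c_0}$, which tends to zero for small $c_0$. Differentiation then shows that $\ell_0$ is log-concave and that we may take $\eta=4c_1m^{-\beta}n^{5c_0}$.

Gaussian tail bounds show that the normalized density (5.5) is within $O(n^{-2})$ of $N(0,I_m)$ in total variation. So the whole sample is within $o(1)$ of $N(0,I_n)$. We have $a_\pm=\pm a$, $a_0=0$ and $\delta_\pm=0$. Also
\[
\int(1-t^2)\ell_0(t)\varphi(t)\,dt=\pi_*a^2+O(n^{-2}).
\]
Since $m^{-\beta}=D(K)/K\ge c/n$, this gives $\delta_0\le3c_1m^{-\beta}$ for large $n$.

As $K\pi_*\to\infty$, the number of nonzero $\vartheta_k$ is $K\pi_*(1+o_P(1))$. With probability tending to one, we thus have $|\vartheta|^2\asymp c_1D(K)$ and
\[
\|\vartheta\|_{\ell_p}^p\le2c_1D(K)a^{p-2}\le Cc_1c_0^{p-2}R(K)^p .
\]
Choose $c_1$ small after $c_0$, and apply (5.4).

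Finally let $s>1/2$, and replace each $\xi$ by the vector $\xi'$ of Lemma 4.7. For every choice of labels, the divergence this causes is at most $CK\eta^2/m$. This is $O(n\rho_n^4(s))$ for dense signals and $O(n^{1+10c_0}\rho_n^4(s))$ for sparse signals. Since $\rho_n^2(s)\le n^{-2s/(2s+1)+o(1)}$, both tend to zero if $c_0$ is small. So the marginals may be taken to be $N(0,1)$. $\square$

\head{Proof of Theorem 2.2.} Put $h=(nM^2)^{-1/(2s+1)}$ and $m=nh$. Then $mh^{2s}M^2=1$, and the alternative is $m\|g\|_2^2\ge t$. Differences of points and of indices are taken cyclically.

\emph{Let $t<\Lambda_s$.} Choose $S$ with $c_S(0)>t$ and with strict inequalities in (2.3). Multiply $c_S$ by $\chi(x/B)$, where $\chi\ge0$ is smooth, compactly supported and positive definite, with $\chi(0)=1$. For large $B$ the inequalities persist. We may thus assume that $c=c_S$ has compact support, and that $S$ has a density $\sigma$ such that $\sigma$ and $|\omega|^{2s}\sigma$ have integrable derivatives.

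Let $g$ be the centred periodic Gaussian process with covariance $m^{-1}c((x-y)/h)$. Its Fourier coefficients have variances $2\pi hm^{-1}\sigma(2\pi kh)$. The quantities
\[
m\|g\|_2^2\qquad\text{and}\qquad M^{-2}\sum_k|2\pi k|^{2s}|g_k|^2
\]
are weighted sums of independent chi-square variables, with weights $O(h)$. By Riemann sums, they converge in probability to $c(0)>t$ and $\int|\omega|^{2s}dS<1$. So $g$ is in the alternative with probability tending to one.

Let $H^\pm_{ij}=m^{-1}c_\pm((i-j)/m)$. The row sums converge to $\int c_\pm$, and $\int c_-\le\int c_+<1$. Hence $I-H^+$ and $I-H^-$ are uniformly positive definite for large $n$, and the corresponding Gaussian laws are in $\N_0$. The sampled signal has covariance $H^+-H^-$. Therefore the signal plus independent $N(0,I-H^+)$ noise has exactly the law of pure $N(0,I-H^-)$ noise, and $\gamma_n\to1$.

The matrix $I-H^-$ has unit diagonal. To give $I-H^+$ unit diagonal, add $c(0)I/m$. This causes a divergence $O(n/m^2)$, which tends to zero because $s>1/2$.

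\emph{Let $t>\Lambda_s$.} Take $k$ from Lemma 4.8, with $\epsilon$ small. Divide the sample into $T=n/b$ consecutive cells, where $b$ is a power of two in $(\epsilon'm/2,\epsilon'm]$ and $\epsilon'>0$ is fixed. Let $S_l$ be $b^{-1/2}$ times the sum of the data in cell $l$. Reject if
\[
Z:=T^{-1}\sum_{l,l'}k\big(b(l-l')/m\big)S_lS_{l'}>k(0)+\epsilon .
\]
Let $Z_0(k)$ denote this statistic computed from the noise alone. Lemma 4.4 gives $Z_0(k)\le k(0)+o_P(1)$, so the level tends to zero.

For large $B$, the function $F(x)=(\lambda+\epsilon)(1-|x|/B)_+$ dominates $k$. It is positive definite, so $Z_0(F)\ge0$. Lemma 4.4 applied to $F-k$ then gives
\[
Z_0(k)\ge k(0)-\lambda-\epsilon-o_P(1). \tag{5.6}
\]

Let $\bar g$ equal $g(x_i)$ on $((i-1)/n,i/n]$. Apply (4.2) to $g-\int g$, with $d=1$, $p=2$ and a smoothness in $(1/2,\min(s,1))$. This gives $\|\bar g-g\|_2=o(n^{-1/2})$ uniformly on $W^s(M)$.

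The signal part of $Z$ is $m$ times a quadratic form in $\bar g$. For small $\epsilon'$, uniform continuity and Schur's test show that its kernel is within $\epsilon$ of $h^{-1}k((x-y)/h)$ in operator norm. By Parseval's identity and Lemma 4.8, the signal part is at least
\[
(1-3\epsilon)m\|g\|_2^2-\mu mh^{2s}M^2-o(1)=(1-3\epsilon)m\|g\|_2^2-\mu-o(1).
\]
By Lemma 4.2, the cross term has variance at most $Chm\|\bar g\|_2^2$. Combining these bounds with (5.6) and $\lambda+\mu=\Lambda_s$, we obtain, uniformly in $g$ and $Q$,
\[
Z\ge k(0)+(1-4\epsilon)m\|g\|_2^2-\Lambda_s-\epsilon-o_P(1).
\]
If $(1-4\epsilon)t>\Lambda_s+2\epsilon$, the power tends to one. $\square$

\head{Proof of Theorem 2.3.} (a) Take $d>\bar s$. Define $K=2^j$, $b_n$ and $U$ as in the proof of Theorem 2.1, with smoothness $r$. For $0\le i\le j$, put $e_i=|f-\Pi_if|^2$ and $\hat e_i=U-|\Pi_iY|^2$. Lemmas 4.5 and 4.6 give
\[
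\hat e_i=e_i+2\ip{f-\Pi_if}\varepsilon-|\Pi_i\varepsilon|^2+\zeta,\qquad E|\zeta|\le Cb_n .
\]
By Lemma 4.2 and Markov's inequality, there is $C_1$ such that, with probability at least $1-\alpha$, we have for all $i\le j$
\[
|\zeta|\le C_1b_n,\qquad|\Pi_i\varepsilon|^2\le C_12^i,\qquad\ip{f-\Pi_if}\varepsilon^2\le C_12^ie_i .
\]
On this event $|\hat e_i-e_i|\le e_i/2+C_2(2^i+b_n)$, so that
\[
\hat b_i:=\{\hat e_i+2C_2(2^i+b_n)\}_+\asymp e_i+2^i+b_n .
\]
Let $\hat\imath$ minimize $\hat b_i$. Let $\hat g$ be the piecewise polynomial with values $\Pi_{\hat\imath}Y$, and put $\hat R^2=C_3\hat b_{\hat\imath}/n$. We have $|f-\Pi_iY|^2=e_i+|\Pi_i\varepsilon|^2$. So for large $C_3$, (4.2) and (5.1) show that the ball contains $g$ on the event above.

If also $g\in B^s_{p,q}(M')$, then $e_i\le Cn2^{-2is}$. Since $K\ge cn^{1/(2r+1)}$, some $i\le j$ has $2^i\asymp n^{1/(2s+1)}$. On the same event, therefore, $\hat R^2\le C\{n^{-2s/(2s+1)}+\rho_n^2(r)\}$.

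(b) Let $c$ be the constant of Theorem 2.1 for smoothness $r$, and reject $g=0$ when $\|\hat g\|_2+\hat R\ge c\rho_n(r)$. By honesty, this test has type II error at most $\alpha$. The lower bound of Theorem 2.1 holds with the i.i.d.\ Gaussian null. Under that null the test must therefore reject with probability at least $1-2\alpha-o(1)$. Honesty also gives $\|\hat g\|_2\le\hat R$ with probability at least $1-\alpha$. When both events occur, $\hat R\ge c\rho_n(r)/2$.

Since $1-3\alpha>\alpha$, parts (a) and (b) show that the radius $Cn^{-s/(2s+1)}$ is attainable exactly when $\rho_n^2(r)=O(n^{-2s/(2s+1)})$. By (2.2), this means
\[
\min\Big\{\frac{4r}{4r+1},\ \frac{2r(1+\beta)}{2r+1+\beta}\Big\}\ge\frac{2s}{2s+1},
\]
which is (2.4). $\square$

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. \emph{Bernoulli} 8, 577--606.

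Bull, A. D., Nickl, R. (2013). Adaptive confidence sets in $L^2$. \emph{Probab. Theory Related Fields} 156, 889--919.

Caffarelli, L. A. (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. \emph{Comm. Math. Phys.} 214, 547--563.

Cai, T. T., Low, M. G. (2006). Adaptive confidence balls. \emph{Ann. Statist.} 34, 202--228.

Chewi, S., Pooladian, A.-A. (2023). An entropic generalization of Caffarelli's contraction theorem via covariance inequalities. \emph{C. R. Math.} 361, 1471--1482.

Christofides, T. C., Vaggelatou, E. (2004). A connection between supermodular ordering and positive/negative association. \emph{J. Multivariate Anal.} 88, 138--151.

DeVore, R. A., Lorentz, G. G. (1993). \emph{Constructive Approximation}. Springer.

Donoho, D. L., Johnstone, I. M. (1998). Minimax estimation via wavelet shrinkage. \emph{Ann. Statist.} 26, 879--921.

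Ermakov, M. S. (1990). Minimax detection of a signal in a Gaussian white noise. \emph{Theory Probab. Appl.} 35, 667--679.

Hu, T. (2000). Negatively superadditive dependence of random variables with applications. \emph{Chinese J. Appl. Probab. Statist.} 16, 133--144.

Ingster, Yu. I. (1993). Asymptotically minimax hypothesis testing for nonparametric alternatives I--III. \emph{Math. Methods Statist.} 2.

Joag-Dev, K., Proschan, F. (1983). Negative association of random variables, with applications. \emph{Ann. Statist.} 11, 286--295.

Lepski, O. V., Spokoiny, V. G. (1999). Minimax nonparametric hypothesis testing: the case of an inhomogeneous alternative. \emph{Bernoulli} 5, 333--358.

Marteau, C., Sapatinas, T. (2017). Minimax signal detection under weak noise assumptions. \emph{Math. Methods Statist.} 26, 282--298.

Newey, W. K., Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

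Newman, C. M. (1980). Normal fluctuations and the FKG inequalities. \emph{Comm. Math. Phys.} 74, 119--128.

Robins, J., van der Vaart, A. (2006). Adaptive nonparametric confidence sets. \emph{Ann. Statist.} 34, 229--253.

Tandra, R., Sahai, A. (2008). SNR walls for signal detection. \emph{IEEE J. Sel. Top. Signal Process.} 2, 4--17.

Yu, Y., Liu, X., Liu, L., Liu, W. (2019). On adaptivity of wavelet thresholding estimators with negatively super-additive dependent noise. arXiv:1910.03911.

\endgroup
\end{document}
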